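# Symmetry and the Limits of Local Learning of Predictive Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hippocampal place cells are thought to encode a successor representation (SR). Plasticity is temporally asymmetric at the feedforward synapses onto CA1, but symmetric at the recurrent synapses of CA3, where it should erase the direction of experience. Here, we ask whether any local rule could preserve this direction in a recurrent network. We study the standard linear network with gain $\gamma$, and allow each neuron an arbitrary nonlinear rule with access to all its incoming weights and all firing rates. We prove that a rule with a window of $L$ time steps can stably learn the true SR if and only if $\gamma^2+\gamma^{2L}\le1$. At long horizons, the plasticity window must therefore exceed the horizon itself. We then determine exactly which sets of gains a single rule can serve when its memory is unlimited. It can serve all gains up to $\gamma_{\max}$ if and only if $\gamma_{\max}\le2\sqrt{\sqrt5-2}\approx0.972$. Finally, whichever transition structure a rule learns, stability at all gains forces that structure to have no net direction on a track. Thus, the cost of representing the direction of time at recurrent synapses is a property of local learning as such, and symmetric plasticity avoids it.

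# 1 Introduction

An influential account of the hippocampus holds that it represents a location by the locations that tend to follow it. The successor representation makes this precise as a discounted sum of expected future inputs (Dayan, 1993; Stachenfeld et al., 2017). Much of its appeal comes from bootstrapping: temporal difference (TD) learning compares only neighbouring moments, yet produces predictions at any horizon (Sutton, 1988). At feedforward synapses, this can be implemented by plausible plasticity rules (Brea et al., 2016; Bono et al., 2023).

Fang et al. (2023) proposed a recurrent implementation, in which the weights store one-step transitions and the gain of the network sets the horizon. They gave a local rule for these weights, observed in simulations that learning becomes unstable at high gain, and suggested lowering the gain during learning.

Keck et al. (2024) extended this rule to one with adjustable temporal symmetry, motivated by the symmetric plasticity of CA3 (Mishra et al., 2016). They showed that the symmetric rule learns the SR of a symmetrized process, which reproduces the small shift of CA3 place fields (Dong et al., 2021). They proved stability at feedforward synapses for both symmetric and asymmetric rules. At recurrent synapses, their proof covers only the symmetric rule.

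These results concern one family of rules. Even a complete analysis of that family could not explain why recurrent synapses should be symmetric, because a better asymmetric rule might exist. It might use nonlinearities, eligibility traces, interactions between synapses, or running estimates of the correlations in the network.

Here, we settle the question for all such rules at once. We find the shortest plasticity window with which the true SR can be learned at a given gain, and the exact sets of gains that one rule can serve. We then drop the assumption that the target is the true SR, and bound how directed any learned map can be. To our knowledge, these are the first impossibility results for local learning of the SR that do not fix the form of the rule.

# 2 Results

## 2.1 Successor representations in a recurrent network

An *environment* is an irreducible, aperiodic transition matrix $P$ on $n$ states, with stationary chain $(S_t)_{t\in\mathbb Z}$. A *code* is an invertible matrix $\Phi\in\mathbb R^{n\times n}$, which gives $n$ neurons the input $\phi_t=\Phi e_{S_t}$. As in Fang et al. (2023) and Keck et al. (2024), a network with weights $W$ and gain $\gamma\in(0,1)$ has the activity

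$$p_t=\Psi e_{S_t},\qquad \Psi=(1-\gamma)(I-\gamma W)^{-1}\Phi. \tag{1}$$

We call $h=\gamma/(1-\gamma)$ the *horizon*.

A *map* $T$ assigns to each environment a stochastic matrix $T(P)$ on the same states, with $T(QPQ^\top)=QT(P)Q^\top$ for all permutation matrices $Q$. The activity (1) is the normalized SR of the inputs under $T(P)$ when the weights equal

$$W_*=\Phi\,T(P)^\top\Phi^{-1}.$$

The *true SR* is the map $T(P)=P$. Keck et al. (2024) consider the rules

$$\Delta W=\alpha(p_{t+1}-Wp_t)p_t^\top+\beta(p_t-Wp_{t+1})p_{t+1}^\top. \tag{2}$$

We take $\alpha,\beta\ge0$ and $\alpha+\beta=1$. The equilibrium of (2) then encodes the map $P_{\alpha,\beta}=\alpha P+\beta P_{\rm backward}$, where $P_{\rm backward}$ is the time reversal of $P$.

## 2.2 Local learning rules

We describe a rule by the mean weight change it produces.

**Definition 1.** A *local rule* consists, for each $n$, of a function $\mathcal F(W,\Psi,P)\in\mathbb R^{n\times n}$, differentiable in $(W,\Psi)$, such that:

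1. The $i$-th row of $\mathcal F$ depends on $W$ only through the $i$-th row of $W$.
2. $\mathcal F(QWQ^\top,Q\Psi Q^\top,QPQ^\top)=Q\mathcal F(W,\Psi,P)Q^\top$ for every permutation matrix $Q$.

The rule has *window* $L\ge1$ if $\mathcal F=\mathbb E[f(W;p_0,\dots,p_L)]$, where $f$ is differentiable, satisfies condition 1, and obeys
$$f(QWQ^\top;Qp_0,\dots,Qp_L)=Qf(W;p_0,\dots,p_L)Q^\top.$$

The first condition says that a neuron cannot read the synapses of other neurons. The second says that the rule does not depend on how neurons are numbered.

This is much weaker than the usual notion of locality. A synapse may use every weight on its own neuron, the total recurrent input $(Wp_t)_i$, and the firing rates of the entire network. Without a window, it may use any statistic of these rates, and even $P$ itself. The rules (2) have window 1.

On the slow timescale of learning, the weights follow

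$$\dot W=\mathcal F\big(W,\,(1-\gamma)(I-\gamma W)^{-1}\Phi,\,P\big). \tag{3}$$

**Definition 2.** A rule *learns* the map $T$ at gain $\gamma$ if, for every environment and every code, $W_*$ is an equilibrium of (3) and all eigenvalues of the Jacobian there have negative real part.

This is the stability criterion of Keck et al. (2024). It concerns only weights that are already close to correct.

## 2.3 Learning the true SR requires a window longer than the horizon

We first let the rule be designed for one known gain. A neuron can then also recover its own external input from $(p_t)_i$ and $(Wp_t)_i$, so rules that use this input are included.

**Theorem 1.** *A local rule with window $L$ that learns the true SR at gain $\gamma$ exists if and only if*

$$\gamma^2+\gamma^{2L}\le1. \tag{4}$$

*In that case, one such rule is*

$$\Delta W=(p_{t+1}-Wp_t)\sum_{k=0}^{L-1}\gamma^kp_{t-k}^\top. \tag{5}$$

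The true SR can thus be learned at every gain, but the shortest possible window is

$$L_{\min}=\left\lceil\frac{\log(1-\gamma^2)}{2\log\gamma}\right\rceil\sim\tfrac12\,h\log h\qquad(h\to\infty).$$

For example, a horizon of 99 steps requires a window of 195 steps. At feedforward synapses, a window of one step suffices at every horizon (Keck et al., 2024, Appendix D). Recurrent synapses therefore lose the main benefit of bootstrapping, and no nonlinearity in the rule restores it.

## 2.4 No local rule learns the true SR at all gains

One attraction of the recurrent network is that its horizon can be changed by changing the gain. The rule (5), however, is tuned to $\gamma$. We next ask which gains can be served by a single rule that is not told the gain. We place no limit on its window.

**Theorem 2.** *Let $\Gamma\subset(0,1)$ be nonempty. A local rule that learns the true SR at every gain in $\Gamma$ exists if and only if*

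$$\arcsin\gamma+\arcsin\gamma'+\arcsin\frac{|\gamma-\gamma'|}{1-\gamma\gamma'}\le\pi\qquad\text{for all }\gamma,\gamma'\in\Gamma. \tag{6}$$

*In that case it can be chosen to be a trace rule,*

$$\Delta W=(p_{t+1}-Wp_t)\sum_{k\ge0}b_kp_{t-k}^\top,\qquad b_k\in\mathbb R,\quad\sum_k|b_k|<\infty. \tag{7}$$

*For $\Gamma=(0,\gamma_{\max}]$, condition (6) is equivalent to*

$$\gamma_{\max}\le2\sqrt{\sqrt5-2}=0.9717\ldots$$

Hence no local rule covers all horizons from zero to 35 steps. At long horizons the tuning must be precise. By (6), as $h\to\infty$, the largest horizon that can share a rule with $h$ is $h+(4\sqrt2+o(1))\sqrt h$.

## 2.5 Maps that can be learned at all gains have no net direction

A rule might try to avoid these limits by learning some other directed map. To measure direction, we let the agent run forward on a long circular track. The *step law* $\nu$ of a map is the distribution of the displacement that the map assigns to one step, in the limit of long tracks (Section 4.1). We write

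$$m=\sum_xx\,\nu_x,\qquad m_2=\sum_xx^2\nu_x.$$

For $P_{\alpha,\beta}$ we have $m=\alpha-\beta$ and $m_2=1$. Under the SR of any such map, the centre of mass of a place field shifts backward by $(1-\gamma)\sum_k\gamma^kkm=mh$.

**Theorem 3.** *Let $T$ be a map with a step law and $m_2<\infty$. If some local rule learns $T$ at two horizons $h<h'$, then*

$$|m|\,h\le4\,\frac{h'+h}{h'-h}\,\sqrt{m_2h}. \tag{8}$$

*In particular, if one local rule learns $T$ at gains arbitrarily close to 1, then $m=0$.*

If learning tolerates a doubling of the horizon, place fields shift by at most $12\sqrt{m_2h}$. A feedforward layer that encodes the true SR shifts them by $h$. The asymptotics after Theorem 2 show that the constant 4 in (8) cannot be lowered below $2\sqrt2$.

**Corollary 1.** *Among the maps $P_{\alpha,\beta}$, the symmetric map $\alpha=\beta$ is the only one that any local rule learns at all gains.*

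# 3 Discussion

We have determined what it costs a recurrent network to learn a directed predictive map locally. To learn the true SR at a long horizon, it needs a plasticity window longer than that horizon and a rule closely matched to its gain. It can avoid this cost by lowering the gain during learning (Hasselmo, 2006; Fang et al., 2023). It can also learn a map without net direction and leave direction to feedforward synapses. The latter arrangement resembles that of CA3 and CA1. This reason for symmetry complements the benefit for generalization found by Keck et al. (2024), and it does not require the state space to be symmetric.

Reversibility has been linked to stability before. TD learning is a gradient descent for reversible chains (Ollivier, 2018), and can diverge with nonlinear parametrizations otherwise (Tsitsiklis and Van Roy, 1997). Rotational terms in plasticity can also destabilize solutions (Ninou et al., 2025). Those results concern given algorithms. Baldi and Sadowski (2016) studied limits common to all local rules, which arise when information about targets does not reach deep synapses. In our setting, a local rule with the correct equilibrium always exists, and the obstacle is its stability.

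Our methods have antecedents elsewhere. Invariance under recoding of the inputs is a familiar tool in source separation (Cardoso and Laheld, 1996). The phase conditions below resemble the positive-real conditions of recursive identification (Ljung, 1977). Building one filter for a family of systems by choosing an intermediate phase follows Anderson et al. (1990). Lemma 5 is in the spirit of M. Riesz's interpolation proof of Bernstein's inequality (see Queffélec and Zarouf, 2019).

The results have several limitations. They concern linear neurons, mean learning dynamics and linear stability, and they require learning for every code. They do not cover hidden synaptic variables that evolve as slowly as the weights. They also exclude signals that reveal the errors or the external inputs of other neurons. Finally, the conclusion $m=0$ is weaker than reversibility, although the two coincide within the family $P_{\alpha,\beta}$.

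Identical neurons are not essential for Theorems 1 and 2. Their proofs use only two arbitrarily large groups of interchangeable neurons, and all other neurons can be assigned to the corridor defined below. Finitely many cell types with different rules therefore obey the same limits.

# 4 Methods

## 4.1 Two-track environments

All lower bounds use environments $P_{N,\rho,\ell}$, with $N\ge3$, $\rho\in(0,1)$ and $\ell\ge0$, and small perturbations of them. The states form two circular tracks $A$ and $B$, each a copy of $\mathbb Z_N$, and a corridor of $\ell$ states. On either track, the agent advances one site with probability $\rho$. Otherwise it leaves the track:

- From $B$, it jumps to a uniformly random site of $A$.
- From $A$, it passes through the $\ell$ corridor states in order, and then lands on a uniformly random site of $B$.

This chain is irreducible. It is aperiodic because it has closed walks of lengths $\ell+2$ and $\ell+3$. It is invariant under rotating either track separately and, if $\ell=0$, under exchanging the tracks. The matrix $T(P)$ inherits these symmetries.

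A map has *step law* $\nu$ if $\nu$ is a probability distribution on $\mathbb Z$ and, along some sequence $N\to\infty$, $\rho\to1$, the within-track entries satisfy $T(P_{N,\rho,0})_{k,k+x}\to\nu_x$ for every $x\in\mathbb Z$.

## 4.2 Outline of the argument

A weight error changes the activity from which it is measured. On the synapses from $B$ to $A$, this rotates each Fourier mode of the error by a presynaptic and a postsynaptic phase. A local rule can correct the first phase, but it must apply the same correction whatever the second one is (Appendix A). For the true SR, the postsynaptic phase reaches $\pm\arcsin\gamma$. The correction must therefore be accurate to within $\arccos\gamma$, and this accuracy also suffices (Appendix B).

A window of length $L$ forces the correction to be a polynomial of degree below $L$, which gives Theorem 1 (Appendix C). Several gains must share one correction, which gives Theorems 2 and 3 (Appendices D and E).

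We write $\mathrm i$ for the imaginary unit, take arguments in $(-\pi,\pi]$, and put $\Sigma(\theta)=\{z\ne0:|\arg z|\le\theta\}$.

# A Linearization of an arbitrary local rule

Suppose that $\mathcal F$ learns $T$ at gain $\gamma$. Fix an environment $P$ and put $K=T(P)^\top$.

At $W_*=\Phi K\Phi^{-1}$, the activity matrix is $\Psi=(1-\gamma)\Phi(I-\gamma K)^{-1}$. Hence also $W_*=\Psi K\Psi^{-1}$. As $\Phi$ ranges over all invertible matrices, so does $\Psi$. The equilibrium condition therefore reads

$$\mathcal F(\Psi K\Psi^{-1},\Psi,P)=0\qquad\text{for all invertible }\Psi. \tag{9}$$

Let $J_0$ and $J_\Psi$ be the partial derivatives of $\mathcal F$ in $W$ and in $\Psi$ at $(K,I,P)$. For a given rule, neither depends on the gain.

**Lemma 1.** *For the code $\Phi=(I-\gamma K)/(1-\gamma)$, the Jacobian of (3) at $W_*=K$ is*

$$J_\gamma(E)=J_0\big((I-\gamma K)^{-1}E\,(I-\gamma K)\big).$$

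*Proof.* Differentiating (9) at $\Psi=I$ in the direction $X$ gives $J_\Psi(X)=J_0(KX-XK)$.

Put $R=(I-\gamma K)^{-1}$. For the chosen code, the activity matrix is $(I-\gamma W)^{-1}(I-\gamma K)$. At $W=K$ it equals $I$, and its derivative in the direction $E$ is $\gamma RE$. By the chain rule and the identity $I+\gamma KR=R$,

$$J_\gamma(E)=J_0(E+\gamma KRE-\gamma REK)=J_0\big(RE(I-\gamma K)\big).\qquad\square$$

Now let $P=P_{N,\rho,\ell}$, and assume either that $\ell=0$ or that $T$ is the true SR. In both cases, the two tracks carry the same circulant block of $T(P)$. For an $N$-th root of unity $\zeta$, define

$$w(\zeta)=\sum_{x\in\mathbb Z_N}T(P)_{k,k+x}\,\zeta^x.$$

Then $|w(\zeta)|\le1$. For the true SR, $w(\zeta)=\rho\zeta$.

By condition 1 of Definition 1, there are real numbers $G^i_{kj}$ such that

$$J_0(E)_{ij}=-\sum_kE_{ik}G^i_{kj}.$$

By condition 2, these numbers are unchanged when a symmetry of $P$ is applied to all three indices. Let $i\in A$ and $k\in B$.

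- If $j\notin B$, rotating $B$ shows that $G^i_{kj}$ does not depend on $k$.
- If $j\in B$, rotating $A$ and $B$ separately shows that $G^i_{kj}=g_{k-j}$, for numbers $(g_\tau)_{\tau\in\mathbb Z_N}$ that do not depend on $i$.

Put $g(\zeta)=\sum_\tau g_\tau\zeta^\tau$.

**Lemma 2.** *For all $N$-th roots of unity $\xi,\zeta\ne1$,*

$$\operatorname{Re}\left[g(\zeta)\,\frac{1-\gamma w(\zeta)}{1-\gamma w(\xi)}\right]>0. \tag{10}$$

*Write $\theta_\gamma(\zeta)=\arg(1-\gamma w(\zeta))$. If the same rule also learns $T$ at gain $\gamma'$, then for all such roots $\xi,\xi',\zeta$,*

$$|\theta_\gamma(\xi)|+|\theta_{\gamma'}(\xi')|+|\theta_\gamma(\zeta)-\theta_{\gamma'}(\zeta)|<\pi. \tag{11}$$

*Proof.* Let $u$ have entries $\xi^{-i}$ on $A$, and let $v$ have entries $\zeta^k$ on $B$, both being zero elsewhere. The entries of each vector sum to zero. The rotation symmetries of $K$ therefore give $Ku=w(\xi)u$ and $v^\top K=w(\zeta)v^\top$.

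The two properties of $G$ above give $J_0(uv^\top)=-g(\zeta)uv^\top$. By Lemma 1, $uv^\top$ is an eigenvector of $J_\gamma$, and its eigenvalue is minus the bracket in (10). This proves (10).

Applying (10) to both $\xi$ and $\bar\xi$ shows that $g(\zeta)\ne0$ and

$$\big|\arg\big[g(\zeta)(1-\gamma w(\zeta))\big]\big|<\frac\pi2-|\theta_\gamma(\xi)|.$$

The same holds for $\gamma'$ and $\xi'$, with the same $g$. The difference of the two arguments on the left is congruent to $\theta_\gamma(\zeta)-\theta_{\gamma'}(\zeta)$ modulo $2\pi$. Both differences lie in $(-\pi,\pi)$, so they are equal. The triangle inequality gives (11). $\square$

# B Convergence of trace rules

The trace rule (7) is a local rule: its mean is polynomial in $(W,\Psi)$ and satisfies conditions 1 and 2. Put $b(z)=\sum_kb_kz^k$ and $q(z)=(1-\gamma z)b(z)$.

**Proposition 1.** *If $q$ maps the unit circle into $\Sigma(\arccos\gamma)$, then (7) learns the true SR at gain $\gamma$.*

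*Proof.* Write $C=\mathbb E[\phi_0\phi_0^\top]$, $E=W-W_*$, $R=(I-\gamma W)^{-1}$ and $R_*=(I-\gamma W_*)^{-1}$. The Markov property gives $\mathbb E[\phi_k\phi_0^\top]=W_*^kC$ for $k\ge0$. Since $W$ commutes with $R$, equation (3) becomes

$$\dot E=-(1-\gamma)^2\,R\,E\,b(W_*)\,C\,R^\top.$$

Thus $W_*$ is an equilibrium. Using $b(W_*)=R_*q(W_*)$, its Jacobian is

$$E\mapsto-(1-\gamma)^2R_*EM,\qquad M=R_*\,q(W_*)\,C\,R_*^\top.$$

The eigenvalues of $E\mapsto R_*EM$ are the products of an eigenvalue of $R_*$ and an eigenvalue of $M$.

By Lemma 4, $\bar y^\top My\in\Sigma(\arccos\gamma)$ for every complex $y\ne0$. The eigenvalues of $M$ therefore lie in this sector. By aperiodicity, each eigenvalue $\lambda$ of $P$ satisfies $\lambda=1$ or $|\lambda|<1$. The eigenvalues $(1-\gamma\lambda)^{-1}$ of $R_*$ thus have arguments of absolute value strictly below $\arcsin\gamma$. Since $\arcsin\gamma+\arccos\gamma=\pi/2$, every product has positive real part. $\square$

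# C The shortest plasticity window

We first show that a finite window constrains $g$, however nonlinear the rule is. We construct two environments that a given synapse cannot tell apart.

**Lemma 3.** *Let a rule with window $L$ learn the true SR. In $P=P_{N,\rho,\ell}$ with $\ell\ge L$ and $N\ge L+2$, the number $g_\tau$ is the same for all $\tau\in\mathbb Z_N\setminus\{0,\dots,L-1\}$.*

*Proof.* Fix distinct $i,i'\in A$ and a site $j\in B$. Let $k,k'\in B$ be distinct, with $k-j$ and $k'-j$ outside $\{0,\dots,L-1\}$. Put

$$D=(e_k-e_{k'})(e_i-e_{i'})^\top,\qquad P_\varepsilon=P+\varepsilon D.$$

For small $|\varepsilon|$, this is a stochastic matrix with the same support as $P$. It has the same stationary distribution, because $k$ and $k'$ have equal stationary probabilities. We claim that

$$\mathcal F_{ij}(P^\top,I,P_\varepsilon)=\mathcal F_{ij}(P^\top,I,P). \tag{12}$$

Both sides are averages of $f_{ij}(P^\top;e_{s_0},\dots,e_{s_L})$ over paths $(s_0,\dots,s_L)$. Only paths with a jump from $\{k,k'\}$ to $\{i,i'\}$ change their probability.

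Travelling from $A$ to $B$ takes more than $L$ steps. Such a path therefore contains exactly one jump from $B$ to $A$. Its visits to $B$ form a single run of at most $L$ distinct consecutive sites, ending at the site from which it jumps.

Pair each such path that jumps from $k$ with the path obtained by rotating $B$ through $k'-k$. When $P$ is replaced by $P_\varepsilon$, the probabilities of the two paths change by opposite amounts.

By the choice of $k$ and $k'$, neither run contains $j$. Hence some permutation $Q$ carries the first path to the second while fixing $j$ and every state outside $B$. The $i$-th row of $P^\top$ is constant on $B$, so it is also the $i$-th row of $QP^\top Q^\top$. The two conditions on $f$ now give

$$f_{ij}(P^\top;Qe_{s_0},\dots,Qe_{s_L})=f_{ij}(QP^\top Q^\top;Qe_{s_0},\dots,Qe_{s_L})=f_{ij}(P^\top;e_{s_0},\dots,e_{s_L}).$$

The changes therefore cancel in pairs, which proves (12).

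The rule also learns the true SR in $P_\varepsilon$, so (9) gives

$$\mathcal F_{ij}(P^\top+\varepsilon D^\top,I,P_\varepsilon)=0.$$

The function $(W,\varepsilon)\mapsto\mathcal F_{ij}(W,I,P_\varepsilon)$ is a finite sum over paths, and so is differentiable. Differentiating the last identity at $\varepsilon=0$ and using (12), we obtain

$$0=J_0(D^\top)_{ij}=g_{k'-j}-g_{k-j}.\qquad\square$$

*Proof of Theorem 1.* For the rule (5), we have $q(z)=1-\gamma^Lz^L$. This maps the unit circle into $\Sigma(\arcsin\gamma^L)$. Condition (4) says that $\arcsin\gamma^L\le\arccos\gamma$, so Proposition 1 proves sufficiency.

Conversely, suppose that a rule with window $L$ learns the true SR at gain $\gamma$. Take $\ell=L$ and $\rho=1-1/N$. Subtracting a constant from all $g_\tau$ does not change $g$ at the $N$-th roots of unity $\zeta\ne1$. By Lemma 3, $g$ agrees at these roots with a real polynomial $b_N$ of degree at most $L-1$.

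The polynomial $q_N(z)=(1-\gamma\rho z)b_N(z)$ has degree at most $L$ and vanishes at $1/(\gamma\rho)$. By (10), it is nonzero and satisfies

$$\operatorname{Re}\big[q_N(\zeta)(1-\gamma\rho\bar\xi)\big]>0$$

for all $N$-th roots of unity $\xi,\zeta\ne1$.

Divide $q_N$ by the norm of its coefficient vector, and pass to a convergent subsequence as $N\to\infty$. The limit $q$ is a nonzero real polynomial of degree at most $L$, with $q(1/\gamma)=0$. It satisfies $\operatorname{Re}[q(\zeta)(1-\gamma\bar\xi)]\ge0$ for all $\xi,\zeta$ on the unit circle. Minimizing over $\xi$ gives $\operatorname{Re}q\ge\gamma|q|$ on the circle. Lemma 5 now yields (4). $\square$

# D Gains that can share a rule

*Proof of Theorem 2.* We use the identities

$$\max_{|z|=1}|\arg(1-\gamma z)|=\arcsin\gamma,\qquad\max_{|z|=1}\left|\arg\frac{1-\gamma z}{1-\gamma'z}\right|=\arcsin\frac{|\gamma-\gamma'|}{1-\gamma\gamma'}. \tag{13}$$

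Indeed, each function maps the unit circle to a circle with a diameter whose endpoints are the positive values $a,a'$ taken at $z=\pm1$. The largest argument on that circle is $\arcsin\big(|a-a'|/(a+a')\big)$.

*Necessity.* Apply (11) with $w(\zeta)=\rho\zeta$, and let $N\to\infty$ and $\rho\to1$. The three points $\xi,\xi',\zeta$ can be chosen independently, so (13) gives (6).

*Sufficiency.* Assume (6). Then $\sup\Gamma<1$, because for fixed $\gamma$ the left side of (6) tends to $\pi+\arcsin\gamma$ as $\gamma'\to1$. The odd functions $\vartheta_\gamma(\omega)=\arg(1-\gamma e^{\mathrm i\omega})$, $\gamma\in\Gamma$, therefore have a common Lipschitz constant. Put

$$v_-=\sup_{\gamma\in\Gamma}(-\vartheta_\gamma-\arccos\gamma),\qquad v_+=\inf_{\gamma\in\Gamma}(-\vartheta_\gamma+\arccos\gamma).$$

By (6) and (13), $|\vartheta_\gamma-\vartheta_{\gamma'}|\le\arccos\gamma+\arccos\gamma'$, and hence $v_-\le v_+$. Also $v_-(-\omega)=-v_+(\omega)$. The function $v=(v_-+v_+)/2$ is thus odd, periodic and Lipschitz, and

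$$|v+\vartheta_\gamma|\le\arccos\gamma\qquad\text{for all }\gamma\in\Gamma.$$

Since $v'$ is square integrable, we have $v(\omega)=\sum_{k\ge1}c_k\sin k\omega$ with $\sum_k|c_k|<\infty$. Define

$$b(z)=\exp\Big(\sum_{k\ge1}c_kz^k\Big).$$

Its Taylor coefficients are real, and their absolute values sum to at most $\exp\sum_k|c_k|$. On the unit circle, $b$ is nonzero and has phase $v$. Hence $(1-\gamma z)b(z)\in\Sigma(\arccos\gamma)$ there for every $\gamma\in\Gamma$, and Proposition 1 applies.

*The interval $(0,\gamma_{\max}]$.* Write $\gamma=\tanh x$ and $\gamma'=\tanh x'$ with $x\le x'$. The function $\operatorname{gd}x=\arcsin\tanh x$ is increasing and concave on $[0,\infty)$. The left side of (6) equals

$$\operatorname{gd}x+\operatorname{gd}(x'-x)+\operatorname{gd}x'.$$

For given $x'$, this is largest at $x=x'/2$. The resulting function $2\operatorname{gd}x+\operatorname{gd}2x$ increases strictly from $0$ to $3\pi/2$, so it equals $\pi$ at exactly one point.

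At that point, $\sin(\operatorname{gd}2x)=\sin(2\operatorname{gd}x)$. With $y=\tanh^2x$, this reads $(1+y)^2(1-y)=1$, whence $y=(\sqrt5-1)/2$. The critical gain therefore satisfies

$$\gamma_{\max}^2=\tanh^2 2x=\frac{4y}{(1+y)^2}=4y(1-y)=4(\sqrt5-2).\qquad\square$$

# E Backward shifts of learnable maps

*Proof of Theorem 3.* We may assume $m\ne0$. Put $\delta=\sqrt{m_2/h}\,/|m|$. We must show that $(h'-h)/(h'+h)\le4\delta$, so we may also assume $\delta\le1/4$.

Index the within-track step weights by $x\in(-N/2,N/2]$. They are nonnegative, sum to at most one, and converge pointwise to the probability distribution $\nu$. They therefore converge in $\ell^1$. Consequently, $w$ converges uniformly to $\hat\nu(z)=\sum_x\nu_xz^x$, and (11) holds for $\hat\nu$ on the whole unit circle, with $\le$ in place of $<$.

At the gain with horizon $H\in\{h,h'\}$, the number $1-\gamma\hat\nu$ is a positive multiple of $1+H(1-\hat\nu)$. For $s>0$, Taylor's formula gives

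$$Z_H(s):=1+H\big(1-\hat\nu(e^{-\mathrm is/m})\big)=1+\mathrm iHs+H\eta(s),\qquad|\eta(s)|\le\frac{m_2s^2}{2m^2}=\frac{\delta^2hs^2}{2}.$$

First take $s=\sqrt2/(\delta H)$. Since $h\le H$, we have $|Z_H-\mathrm iHs|\le2=\sqrt2\,\delta Hs$. For each of the two horizons, we thus have a point at which

$$\arg Z_H\ge\frac\pi2-\arcsin(\sqrt2\,\delta).$$

Next take $s=1/\sqrt{hh'}$. Then $hs\le1$, so $|H\eta|\le\frac12\delta^2|1+\mathrm iHs|$ for both horizons. Moreover,

$$\arctan(h's)-\arctan(hs)=\arcsin\frac{h'-h}{h'+h}.$$

It follows that

$$\arg Z_{h'}-\arg Z_h\ge\arcsin\frac{h'-h}{h'+h}-2\arcsin\frac{\delta^2}2.$$

Insert these three points into (11). Using $y\le\arcsin y$ on $[0,1]$ and $\arcsin y\le\pi y/3$ on $[0,\frac12]$, we obtain

$$\frac{h'-h}{h'+h}\le2\arcsin(\sqrt2\,\delta)+2\arcsin\frac{\delta^2}2\le\frac\pi3\big(2\sqrt2\,\delta+\delta^2\big)\le4\delta.$$

This is (8). If the rule learns $T$ at gains arbitrarily close to 1, choose $h'\ge2h$ and let $h\to\infty$. Then $|m|\le12\sqrt{m_2/h}\to0$. $\square$

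*Proof of Corollary 1.* Since $m=\alpha-\beta$, Theorem 3 excludes $\alpha\ne\beta$.

That the rule (2) with $\alpha=\beta$ learns $P_{1/2,1/2}$ at every gain is due to Keck et al. (2024, Proposition 1 and the discussion following it). We recall the reason, with $C$ and $R_*$ defined as in Appendix B. The Jacobian is $E\mapsto-(1-\gamma)^2R_*ECR_*^\top$. The matrix

$$M=C-\gamma W_*C=C-\tfrac\gamma2\,\mathbb E[\phi_1\phi_0^\top+\phi_0\phi_1^\top]$$

is symmetric, and positive definite by the Cauchy–Schwarz inequality. Hence $R_*=CM^{-1}$ and $CR_*^\top=CM^{-1}C$ both have positive real eigenvalues. $\square$

# F Auxiliary results

The first lemma is a standard consequence of Herglotz's theorem.

**Lemma 4.** *Let $W_*=\Phi P^\top\Phi^{-1}$ and $C=\mathbb E[\phi_0\phi_0^\top]$. Let $q(z)=\sum_{k\ge0}q_kz^k$ have absolutely summable coefficients and map the unit circle into $\Sigma(\theta)$, where $\theta<\pi/2$. Then $\bar x^\top q(W_*)Cx\in\Sigma(\theta)$ for every complex $x\ne0$.*

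*Proof.* The number $\bar x^\top W_*^kCx$ is the lag-$k$ autocorrelation of the stationary sequence $\bar x^\top\phi_t$. By Herglotz's theorem, it equals $\int z^k\,d\sigma$ for a positive measure $\sigma$ on the unit circle, of mass $\bar x^\top Cx>0$. Hence $\bar x^\top q(W_*)Cx=\int q\,d\sigma$. The inequalities $\operatorname{Re}q>0$ and $|\operatorname{Im}q|\le\tan\theta\,\operatorname{Re}q$ are preserved by integration. $\square$

The second lemma shows that the truncated exponential trace in (5) is optimal.

**Lemma 5.** *Let $q\ne0$ be a real polynomial of degree at most $L$. If $q(1/\gamma)=0$ and $\operatorname{Re}q\ge\gamma|q|$ on the unit circle, then $\gamma^2+\gamma^{2L}\le1$.*

*Proof.* Let $\psi=\arccos(\gamma^L)$, and let $z_1,\dots,z_L$ be the solutions of $z^L=e^{\mathrm i\psi}$. Define positive weights from the Poisson kernel,

$$a_j=\frac1L\,\frac{1-\gamma^2}{|1-\gamma z_j|^2}=\frac1L\sum_{s\in\mathbb Z}\gamma^{|s|}z_j^s.$$

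The average of $z_j^s$ over $j$ is $e^{\mathrm ir\psi}$ if $s=rL$ for an integer $r$, and zero otherwise. For $0\le k\le L$, we therefore have

$$\sum_ja_jz_j^{-k}=\sum_{r\in\mathbb Z}\gamma^{|k+rL|}e^{\mathrm ir\psi}=\frac{\gamma^k}{1-\gamma^Le^{\mathrm i\psi}}+\frac{\gamma^{L-k}}{e^{\mathrm i\psi}-\gamma^L}=\gamma^k(1+\mathrm i\cot\psi)+\frac{\gamma^{L-k}}{\mathrm i\sin\psi}.$$

The real part is $\gamma^k$. Since $e^{-\mathrm i\psi}z_j^{L-k}=z_j^{-k}$ and $q$ has real coefficients, it follows that

$$\gamma^Lq(1/\gamma)=\sum_{j=1}^La_j\operatorname{Re}\big[e^{-\mathrm i\psi}q(z_j)\big]. \tag{14}$$

Suppose that $\gamma^2+\gamma^{2L}>1$, which means $\psi+\arccos\gamma<\pi/2$. Each $q(z_j)$ is either zero or lies in $\Sigma(\arccos\gamma)$. Each term on the right of (14) is therefore positive unless $q(z_j)=0$. The left side is zero, so $q$ vanishes at all $L$ points $z_j$. It also vanishes at $1/\gamma$. A nonzero polynomial of degree at most $L$ cannot have these $L+1$ distinct zeros. $\square$
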